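\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\arc}{\textsc{AR2}}
\newcommand{\far}{\textsc{FAR2}}
\newcommand{\nfar}{\textsc{NFAR2}}

\title{Regularized methods via nested frozen subspaces:\\
sublinear work per iteration for sparse nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frozen subspace method of Bellavia, Palitta, Porcelli and Simoncini reaches an $\epsilon$-stationary point of a nonconvex function of $n$ variables in $\cO(\epsilon^{-3/2})$ iterations, but its analysis allows a new factorization at each of them. We describe a deterministic method with the same iteration bound that freezes one subspace at every node of a nested dissection tree, and we bound its total work. Suppose that the Hessian is Lipschitz continuous and has bounded bandwidth or, more generally, a graph of bounded degree and treewidth. Then the whole run costs $\cO(n+n^{3/4}\epsilon^{-3/2}\log^5 n)$ operations if the gradient is measured in the Euclidean norm, and $\cO(n+\epsilon^{-3/2}\log^5 n)$ operations if it is measured in the maximum norm. Earlier methods with the optimal iteration count spend at least $n$ operations per iteration. We also prove that both bounds are optimal, up to the logarithmic factor, among deterministic methods that access the objective through gradients and Hessians.
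\end{abstract}

\noindent\textbf{Key words.} Cubic regularization, nonconvex optimization, frozen subspaces, nested dissection, worst-case complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 49M37, 65K05, 65F50, 68W40

\section{Introduction}
This paper concerns the computational work required by the problem
\begin{equation}\label{eq:pb}
\min_{x\in\IR^n} f(x),
\end{equation}
where $f$ has an $L$-Lipschitz Hessian and a lower bound $f_{\rm low}$, and need not be convex. Given a starting point $x^0$ and a tolerance $\epsilon>0$, put
\[
\Delta=f(x^0)-f_{\rm low},\qquad K_0=\Delta\sqrt L\,\epsilon^{-3/2}.
\]
Cubic regularization drives the gradient norm below $\epsilon$ in $\cO(1+K_0)$ iterations \cite{NP}. Its adaptive version, \arc, has the same dependence on $\epsilon$ \cite{CGT}, and no method has a better dimension-free bound \cite{CDHS}.

When direct solvers are used, most of the linear algebra in \arc\ consists of factorizations of shifted Hessians. To avoid them, Bellavia, Palitta, Porcelli and Simoncini \cite{BPPS} introduced \far, which minimizes the cubic model over a small subspace and keeps that subspace frozen for as long as it remains useful. Their targets include large sparse problems. Their main theorem states that \far\ needs $\cO(\epsilon^{-3/2})$ iterations if the gradient and the Hessian are Lipschitz continuous. The savings in factorizations are observed in experiments, but the theorem guarantees none. Even for a tridiagonal Hessian, it cannot give a bound on the work below $n\epsilon^{-3/2}$.

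We strengthen this theorem by bounding the work of the entire run along with the number of iterations. Our method, Nested Frozen \arc\ (\nfar), takes $\cO(1+K_0)$ iterations on every problem \eqref{eq:pb}. If the Hessian has semi-bandwidth $b$ and $N=\lceil n/b\rceil$, then \emph{all} of its linear algebra costs as much as
\begin{equation}\label{eq:headline}
\cO\Big(1+\frac{\log^5(2N)}{N^{1/4}}\,K_0\Big)
\qquad\text{or}\qquad
\cO\Big(1+\frac{\log^5(2N)}{N}\,K_0\Big)
\end{equation}
banded Cholesky factorizations, for the Euclidean and the maximum norm of the gradient, respectively. In the second case, for fixed $b$ and apart from a one-time linear cost, an iteration costs only a power of $\log n$ on average. Theorem~\ref{thm:main} treats arbitrary sparsity patterns and a range of norms, and Theorem~\ref{thm:lower} shows that the powers of $N$ are sharp. The gradient need not be Lipschitz continuous, and a variant of the method does not need to know $L$.

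The method has three ingredients. First, the point at which derivatives are evaluated is moved only in the variables where the step is large. Second, the cubic model is minimized over small subspaces attached to the nodes of a nested dissection tree, so that a step can change all $n$ variables without writing them down. Third, every frozen subspace carries a proximal term, which is dropped when the subspace is refreshed. The resulting decrease pays for the refresh, and this is what bounds the total number of refreshes.

\subsection*{Related works}
Lazy Hessian methods reuse one Hessian over many iterations \cite{DCJ,ABSZ,CLLZ}. The bound of \cite{CLLZ} is $\cO(m+m^{1/3}K_0)$ iterations with one Hessian every $m$ iterations. This saves work when a factorization costs much more than a gradient, but each iteration still processes a full gradient. The same is true of accelerated gradient methods \cite{LL} and of regularization methods for partially separable functions \cite{CTW}. It is also true of the method of He and Zhang \cite{HZ}, which needs only $\widetilde\cO(\epsilon^{-4/3})$ evaluations under the additional assumption of a Lipschitz third derivative.

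Coordinate methods have cheap iterations but a worse dependence on $\epsilon$. The bound for the greedy block cubic Newton method of \cite{Cri} is $\cO(\epsilon^{-2})$ iterations. Greedy coordinate descent can be implemented with a heap \cite{Nut}, and the usual descent estimate then gives the corresponding row of Table~\ref{tab}. We know of no earlier method that combines the exponent $3/2$ with a cost per iteration that is sublinear in $n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Euclidean norm & Maximum norm\\
\midrule
Accelerated gradient \cite{LL} & $n\epsilon^{-7/4}$ & $n\epsilon^{-7/4}$\\
Greedy coordinate descent & $n\epsilon^{-2}$ & $n+\epsilon^{-2}$\\
\arc, \far, lazy Hessians \cite{CGT,BPPS,CLLZ} & $n\epsilon^{-3/2}$ & $n\epsilon^{-3/2}$\\
\nfar & $n+n^{3/4}\epsilon^{-3/2}$ & $n+\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the total work for Hessians of fixed bandwidth. Logarithms, $\Delta$ and Lipschitz constants are omitted. The first two rows require a Lipschitz gradient.}\label{tab}
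\end{table}

Several of our tools come from other work. The linear algebra is that of nested dissection and the multifrontal method \cite{Geo,DR}. The iSAM2 algorithm for sparse least squares \cite{isam} relinearizes only the variables that have moved, and it stops back substitution where the changes are small. We use both ideas; we are not aware of a worst-case complexity bound for the rules of \cite{isam}. The closest theoretical work is that of Dong, Lee and Ye \cite{DLY}, who represent the iterates of an interior point method implicitly on an elimination tree. Their result is for convex programs of small treewidth, and it relies on the stability of the central path and on randomized sketches. Sums of surrogates anchored at different past points appear in incremental majorization--minimization \cite{Mai}. Elementwise regularization is used in \cite{CTW}. The alternation of negative curvature steps and Newton steps of capped length is standard; see, e.g., \cite{HZ}.

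\subsection*{Outline}
Section~\ref{sec:pre} introduces dissection trees and the model. Section~\ref{sec:alg} describes \nfar, and section~\ref{sec:compl} proves the main theorem. Lower bounds follow in section~\ref{sec:lower}, and section~\ref{sec:concl} discusses the scope of the results. Appendix~\ref{app} removes the need to know $L$.

\subsection*{Notation}
The variables are partitioned into $N$ nonempty blocks. We write $v_j$ for block $j$ of a vector $v$, and $v_J$ for its restriction to a set $J$ of blocks, extended by zero when necessary. Submatrices are indexed in the same way. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|v\|_q$ is the $\ell_q$ norm of $(\|v_1\|,\dots,\|v_N\|)$. Thus $\|v\|_2=\|v\|$, and $\|v\|_\infty$ bounds every entry of $v$. At the current point $x$ we set $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Operations are counted in exact real arithmetic with comparisons and square roots. Unless stated otherwise, the constants in $\cO(\cdot)$ are absolute from section~\ref{sec:pre} on.

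\section{Preliminaries}\label{sec:pre}

\subsection{Sparsity and dissection trees}\label{sec:tree}
The sparsity pattern is given by a symmetric adjacency relation on the blocks. The set $\cN_j$ consists of $j$ and the blocks adjacent to it, and
\[
[\nabla^2 f(x)]_{ij}=0\quad\text{for all $x$, whenever } i\notin\cN_j .
\]
We put $d=\max_j|\cN_j|$ and $\cN(J)=\bigcup_{j\in J}\cN_j$. By \emph{block row} $j$ we mean $g_j$ together with the matrices $H_{ji}$, $i\in\cN_j$. It depends on $x$ only through $x_{\cN_j}$.

A \emph{dissection tree} is a rooted tree with at most $2N$ nodes, each having at most two children. Every block is \emph{owned} by exactly one node. The owners of two adjacent blocks must coincide, or one must be an ancestor of the other. For a node $t$ we define:
\begin{itemize}
\item $S_t$, the possibly empty set of blocks owned by $t$;
\item the \emph{region} $R_t$, the set of blocks owned by $t$ or by its descendants;
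\item the \emph{boundary} $B_t=\cN(R_t)\setminus R_t$ and the \emph{front} $F_t=S_t\cup B_t$.
\end{itemize}
The blocks in $B_t$ are owned by proper ancestors of $t$, and $B_c\subseteq F_t$ for each child $c$ of $t$. The regions of two incomparable nodes are disjoint and not adjacent. We denote by $\tau$ the largest number of scalar variables in a front, and by $h$ the largest number of nodes on a path from the root to a leaf. The multifrontal method solves a positive definite system with this pattern in $\cO(N\tau^3)$ operations \cite{DR}. As in a sparse direct solver, the tree is computed beforehand, and we regard it as input.

Three cases are of particular interest.
\begin{enumerate}
\item[(E1)] For an arbitrary $f$, use a single block. Then $N=d=h=1$ and $\tau=n$.
\item[(E2)] For semi-bandwidth $b$, with $1\le b\le n$, use blocks of $b$ consecutive variables. Let the root own the middle block, and recurse on both sides. Then $N=\lceil n/b\rceil$, $d\le3$, $\tau\le3b$ and $h=\lceil\log_2(N+1)\rceil$.
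\item[(E3)] If the graph of the Hessian has treewidth ${\rm tw}$, use scalar blocks. The graph has a binary tree decomposition of width at most $3\,{\rm tw}+2$ and depth $\cO(\log(2n))$ \cite{Bod}. Let each variable be owned by the highest bag containing it, and repeatedly suppress nodes that own nothing and have at most one child. Each front lies in a bag, so $\tau\le3\,{\rm tw}+3$ and $h=\cO(\log(2n))$.
\end{enumerate}

\subsection{The blockwise cubic model}
For $\sigma>0$ define
\[
T_x(s)=f(x)+g^Ts+\tfrac12s^THs,\qquad
\psi(a)=\tfrac\sigma3\|a\|^3,\qquad
m(s)=T_x(s)+\sum_{j=1}^N\psi(s_j).
\]
For $N=1$, this is the model of \arc. We have $0\preceq\nabla^2\psi(a)\preceq2\sigma\|a\|I$, and $\nabla^2\psi$ is $2\sigma$-Lipschitz \cite{Nes}. Hence the second-order Taylor polynomial $\widehat\psi(\cdot\,;z)$ of $\psi$ at $z$ satisfies
\begin{equation}\label{eq:psi}
|\psi(a)-\widehat\psi(a;z)|\le\tfrac\sigma3\|a-z\|^3,\qquad
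\|\nabla\psi(a)-\nabla\widehat\psi(a;z)\|\le\sigma\|a-z\|^2 .
\end{equation}

\section{The \nfar\ algorithm}\label{sec:alg}
Given $\epsilon>0$, $\sigma>0$ and $q\in[3/2,\infty]$, the algorithm uses the constants
\begin{equation}\label{eq:par}
r=\sqrt{\frac{\epsilon}{12\sigma}},\qquad
\theta=rN^{-1/(2q)},\qquad
\delta=\frac{\theta}{5h^2},\qquad
\mu=\sigma h\delta,\qquad
\lambda=4h\mu=\tfrac45\sigma\theta .
\end{equation}
It keeps a point $x$, where the derivatives are known, and a pending step $s$, which is carried over from one iteration to the next.

Each node is either \emph{active} or \emph{frozen}, and all descendants of a frozen node are frozen. An active node with no active child is \emph{ready}. For a frozen node $t$, let $s^t$ be the value that $s$ had when $t$ was last frozen, and let
\[
D_t=\|(s-s^t)_{R_t}\|.
\]
For $j\in S_t$, set $z_j=s^t_j$ if $t$ is frozen and $z_j=s_j$ if $t$ is active. The current state determines a quadratic function and a symmetric matrix,
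\begin{align}
Q(y)&=T_x(y)+\sum_{j=1}^N\widehat\psi(y_j;z_j)
+\frac\mu2\sum_{t\ {\rm frozen}}\|(y-s^t)_{R_t}\|^2,\label{eq:Q}\\
A&=H+{\rm diag}\big(\nabla^2\psi(z_1),\dots,\nabla^2\psi(z_N)\big)+\lambda I.\label{eq:A}
\end{align}
We call the terms of the last sum in \eqref{eq:Q} the \emph{proximal terms}. Finally, with each ready or frozen node $t$ we associate the subspace
\[
\cV_t=\{v:\ v\text{ is supported on }R_t,\ \ (Av)_{R_t\setminus S_t}=0\}.
\]
We shall see that $v\in\cV_t$ is determined by $v_{S_t}$, so that $\dim\cV_t\le\tau$, and that $\cV_t$ does not change while $t$ is frozen.

To \emph{refresh} a frozen node, which must be the root or have an active parent, means to mark it active and then to test its children. To \emph{test} a frozen node $c$ means to refresh it if $D_c\ge\delta$. A refresh caused by a test is called \emph{triggered}.

\begin{algo}[Minimization over the nested subspaces]\label{alg:inner}
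While some node is active, choose a ready node $t$ and proceed as follows.
\begin{enumerate}
\item[(a)] If some nonzero $v\in\cV_t$ has $v^TAv\le\frac\lambda2\|v\|^2$, scale it so that $\|v\|=\delta$ and $\nabla Q(s)^Tv\le0$.
\item[(b)] Otherwise compute
\[
p^t=\mathop{\rm argmin}_{p\in\cV_t}\ \nabla Q(s)^Tp+\tfrac12p^TAp .
\]
If $\|p^t\|\le\delta$, set $s^t=s$ and freeze $t$. If not, put $v=\delta p^t/\|p^t\|$.
\item[(c)] If $t$ has not been frozen, take the \emph{subspace step} $s\leftarrow s+v$ and test the children of $t$.
\end{enumerate}
\end{algo}

\begin{algo}[\nfar]\label{alg:outer}
Set $x=x^0$ and $s=0$, evaluate $g$ and $H$, and mark all nodes active.
\begin{description}
\item[Step 1: Step computation.] Run Algorithm~\ref{alg:inner}, which leaves all nodes frozen.
\item[Step 2: Test for termination.] Let $J=\{j:\|z_j\|\ge\theta\}$. If $\|z_J\|_3\le r$, return
\[
\widehat x=x+s-A^{-1}\nabla Q(s).
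\]
\item[Step 3: Partial refresh.] Going down from the root, refresh each node that is still frozen and whose region meets $\cN(J)$.
\item[Step 4: Partial update.] Set $x_J\leftarrow x_J+s_J$ and $s_J\leftarrow0$. Evaluate the block rows in $\cN(J)$ at the new point, and go to Step~1.
\end{description}
\end{algo}

An \emph{iteration} is one pass through these steps, so each iteration uses derivatives at a single point. The block rows outside $\cN(J)$ do not depend on $x_J$, and therefore $g$ and $H$ are always exact. The vectors $s$ and $s^t$ are not stored in full. Lemma~\ref{lem:cost} explains how they are represented.

\section{Complexity analysis}\label{sec:compl}
We work under the following assumptions.
\begin{description}
\item[AS.1] $f$ is twice continuously differentiable, and there is $L>0$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\IR^n$.
\item[AS.2] $f(x)\ge f_{\rm low}$ for all $x\in\IR^n$.
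\end{description}
These are the assumptions of \cite{BPPS} without Lipschitz continuity of the gradient. By (E1), the existence of a dissection tree is no restriction. We begin by combining AS.1 with sparsity.

\begin{lemma}[\textbf{Blockwise Taylor bounds}]\label{lem:taylor}
Let AS.1 hold. For all $x,s\in\IR^n$ and $q\in[1,\infty]$,
\begin{align}
\|\nabla f(x+s)-g-Hs\|_q&\le\tfrac12dL\|s\|_{2q}^2,\label{eq:t1}\\
|f(x+s)-T_x(s)|&\le\tfrac16dL\|s\|_3^3,\label{eq:t0}\\
\|\nabla^2f(x+s)-H\|&\le dL\|s\|_\infty.\label{eq:t2}
\end{align}
Moreover, if $w$ is supported on $J$ and $\|e\|_\infty\le\frac32\|w_j\|$ for all $j\in J$, then
\begin{equation}\label{eq:shift}
T_{x+w}(e)-T_x(w+e)\le\tfrac{49}{24}dL\|w\|_3^3 .
\end{equation}
\end{lemma}

\begin{proof}
Block $j$ of $\nabla f(x+s)-g-Hs$ is unchanged if $s$ is replaced by $s_{\cN_j}$. The usual Taylor estimate therefore gives
\begin{equation}\label{eq:row}
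\|[\nabla f(x+s)-g-Hs]_j\|\le\frac L2\sum_{i\in\cN_j}\|s_i\|^2 .
\end{equation}
A nonnegative matrix whose row and column sums are at most $d$ has $\ell_q$ operator norm at most $d$. This proves \eqref{eq:t1}. For \eqref{eq:t0}, write
\[
f(x+s)-T_x(s)=\int_0^1s^T[\nabla f(x+\alpha s)-g-\alpha Hs]\,d\alpha,
\]
and apply H\"older's inequality and \eqref{eq:t1} with $q=3/2$.

Block row $j$ of $G=\nabla^2f(x+s)-H$ is supported on $\cN_j$ and has norm at most $L\|s_{\cN_j}\|\le L\sqrt d\,\|s\|_\infty$. Hence, for every $v$,
\[
\|Gv\|^2\le dL^2\|s\|_\infty^2\sum_j\|v_{\cN_j}\|^2\le d^2L^2\|s\|_\infty^2\|v\|^2,
\]
which is \eqref{eq:t2}.

The left-hand side of \eqref{eq:shift} equals
\[
[f(x+w)-T_x(w)]+e^T[\nabla f(x+w)-g-Hw]+\tfrac12e^T[\nabla^2f(x+w)-H]e .
\]
The first term is at most $\frac16dL\|w\|_3^3$. By \eqref{eq:row}, the second is at most
\[
\frac L2\sum_{j\in J}\|w_j\|^2\sum_{i\in\cN_j}\|e_i\|\le\tfrac34dL\|w\|_3^3 .
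\]
For the third, move from $x$ to $x+w$ one block at a time. Moving block $j$ changes the Hessian by a matrix of norm at most $L\|w_j\|$. This matrix vanishes outside the rows in $\cN_j$ and, by symmetry, outside the columns in $\cN_j$. So the third term is at most $\frac L2\sum_{j\in J}\|w_j\|\,\|e_{\cN_j}\|^2\le\frac98dL\|w\|_3^3$. The three constants add up to $49/24$.
\end{proof}

The next lemma describes the frozen nodes. It holds for every $\sigma>0$.

\begin{lemma}[\textbf{Properties of the frozen subspaces}]\label{lem:inv}
At all times, each frozen node $t$ has the following properties.
\begin{enumerate}
\item[(i)] The rows of $g$, $H$ and $A$ indexed by $R_t$, the vector $z_{R_t}$ and the space $\cV_t$ have not changed since $t$ was frozen.
\item[(ii)] $v^TAv\ge\frac\lambda2\|v\|^2$ for all $v\in\cV_t$. The space of vectors supported on $R_t$ is the $A$-orthogonal direct sum of the spaces $\cV_u$, with $u$ in the subtree of $t$. In particular, $A_{R_tR_t}\succ0$.
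\item[(iii)] $[A(s-s^t)]_{R_t}=0$.
\item[(iv)] $D_t\le h\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No descendant of $t$ is refreshed while $t$ is frozen, so $z_{R_t}$ is constant. If $t$ is frozen during Step~4, then Step~3 has ensured that $R_t\cap\cN(J)=\emptyset$, or equivalently
\begin{equation}\label{eq:away}
J\cap(R_t\cup B_t)=\emptyset .
\end{equation}
Hence the block rows in $R_t$ do not change.

(ii) The inequality holds when $t$ is frozen, because case (a) did not apply, and it persists by (i). For the rest we use induction on the tree. The regions of the children are not adjacent, so $A$ is positive definite on the vectors supported on $R_t\setminus S_t$. Thus each choice of $v_{S_t}$ extends to exactly one $v\in\cV_t$. Every vector supported on $R_t$ is then uniquely the sum of an element of $\cV_t$ and of vectors supported on the regions of the children. These summands are $A$-orthogonal, by the definition of $\cV_t$ and by nonadjacency.

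(iii) The identity holds when $t$ is frozen, and Step~4 preserves it by \eqref{eq:away}. Consider a subspace step $v\in\cV_u$ taken while $t$ is frozen. Since $u$ is active, it is either a proper ancestor of $t$ or incomparable with $t$. In the first case $R_t\subseteq R_u\setminus S_u$. In the second, $R_u$ and $R_t$ are disjoint and not adjacent. In both cases $(Av)_{R_t}=0$.

(iv) Call a frozen node \emph{maximal} if it is the root or its parent is active. Whenever no test is pending, every maximal node $c$ has $D_c<\delta$. Indeed, $D_c=0$ when $c$ is frozen, and $c$ is tested when its parent is refreshed. A subspace step that changes $s_{R_c}$ while $c$ is maximal must be taken at the parent of $c$, and $c$ is then tested. Step~4 does not change $s_{R_c}$.

It follows that, when a node $u$ is frozen, each child $c$ satisfies
\[
\|(s^u-s^c)_{R_c}\|<\delta,
\]
and this remains true while $u$ is frozen. Let $\ell\le h$ be the number of frozen nodes on the path from the root to $t$, including $t$. Summing along this path gives $D_t<\ell\delta$ whenever no test is pending. A subspace step adds at most $\delta$ to $D_t$, and it affects $D_t$ only if $t$ has an active ancestor, in which case $\ell\le h-1$. Tests and refreshes do not change $D_t$ as long as $t$ stays frozen. Hence $D_t\le h\delta$ at all times.
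\end{proof}

We measure progress by $\Psi=Q(s)$, whose initial value is $f(x^0)$. In the following lemma, each refresh is counted separately from the refreshes that it triggers.

\begin{lemma}[\textbf{Decrease of the potential}]\label{lem:dec}
Let AS.1 hold and let $\sigma\ge13dL$. Then $\Psi\ge f(x+s)$ at all times, and $\Psi$ never increases. Each subspace step and each triggered refresh decreases $\Psi$ by at least $\mu\delta^2/6$. Each execution of Step~4 decreases $\Psi$ by at least
\begin{equation}\label{eq:gain}
\frac{\sigma}{12}\max\{r^3,\ |J|\theta^3\}.
\end{equation}
\end{lemma}

\begin{proof}
Freezing a node leaves $z$ unchanged and adds a proximal term that vanishes at $s$, so it does not change $\Psi$.

For a frozen node $t$, \eqref{eq:psi} and Lemma~\ref{lem:inv}(iv) give
\begin{equation}\label{eq:release}
\frac\mu2D_t^2+\sum_{j\in S_t}\big[\widehat\psi(s_j;z_j)-\psi(s_j)\big]
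\ge\frac\mu2D_t^2-\frac\sigma3D_t^3\ge\frac\mu6D_t^2 .
\end{equation}
The left-hand side is exactly the decrease of $\Psi$ when $t$ is marked active, and $D_t\ge\delta$ if the refresh is triggered. Summing \eqref{eq:release} over the frozen nodes shows that $\Psi\ge m(s)$, and $m(s)\ge f(x+s)$ by \eqref{eq:t0}.

Consider next a subspace step $v$ at a node $t$, with $Q$ and $A$ as they are before the step. A block lies in at most $h$ regions and $h\mu=\lambda/4$, so $\nabla^2Q\preceq A-\frac34\lambda I$. Therefore
\[
Q(s+v)-Q(s)\le\nabla Q(s)^Tv+\tfrac12v^TAv-\tfrac38\lambda\delta^2 .
\]
In case (a), the first two terms on the right add up to at most $\lambda\delta^2/4$. In case (b), we have $v=\alpha p^t$ with $0<\alpha<1$ and $\nabla Q(s)^Tv=-v^TAv/\alpha$, so their sum is negative. Thus $Q$ decreases by at least $\lambda\delta^2/8\ge\mu\delta^2/2$. The step also moves $z_j$ by $v_j$ for $j\in S_t$. By \eqref{eq:psi}, this adds at most $\sigma\delta^3/3\le\mu\delta^2/3$ to $\Psi$. The net decrease is at least $\mu\delta^2/6$.

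Finally, let $z$ have its value in Step~2. By Lemma~\ref{lem:inv}(iv),
\begin{equation}\label{eq:sz}
\|s-z\|_\infty\le h\delta\le\theta/5 .
\end{equation}
So $\|s_j\|\ge\frac45\|z_j\|\ge\frac45\theta$ for $j\in J$, and $\|s_i\|\le\frac65\theta$ for $i\notin J$. Step~3 does not change $s$, and hence \eqref{eq:shift} applies with $w=s_J$ and $e=s-s_J$. In Step~4 the blocks of $J$ lie in no frozen region. The change of $\Psi$ is therefore
\[
T_{x+w}(e)-T_x(w+e)-\frac\sigma3\|w\|_3^3
\le\Big(\frac{49}{312}-\frac13\Big)\sigma\|w\|_3^3
\le-\frac\sigma6\|w\|_3^3\le-\frac{\sigma}{12}\|z_J\|_3^3 .
\]
Since the termination test failed, $\|z_J\|_3^3\ge\max\{r^3,|J|\theta^3\}$.
\end{proof}

Each node passed the test $\|p^t\|\le\delta$ at a different time, possibly many iterations earlier. We now show that these outdated tests still certify stationarity. No condition number enters the estimate, because the spaces $\cV_t$ are $A$-orthogonal.

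\begin{lemma}[\textbf{Accuracy at termination}]\label{lem:term}
Let AS.1 hold and let $\sigma\ge13dL$. The point returned in Step~2 satisfies
\begin{equation}\label{eq:opt}
\|\nabla f(\widehat x)\|_q\le\epsilon,\qquad
\lambda_{\min}(\nabla^2f(\widehat x))\ge-\sqrt{\sigma\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
All nodes are frozen. By Lemma~\ref{lem:inv}(ii), $A\succ0$, and $\widehat v=-A^{-1}\nabla Q(s)$ has an $A$-orthogonal decomposition $\widehat v=\sum_tv^t$ with $v^t\in\cV_t$.

Fix $t$. Let $\gamma$ be the value of $\nabla Q(s)$ just before $t$ was last frozen, and let $p^t$ be the vector computed at that time. By Lemma~\ref{lem:inv}(i),
\begin{equation}\label{eq:gal}
v^TAv^t=-v^T\nabla Q(s),\qquad v^TAp^t=-v^T\gamma\qquad\text{for all }v\in\cV_t .
\end{equation}
At that time $t$ and its ancestors were active, and the proper descendants of $t$ had the same proximal terms as now. Let $\mathcal P_t$ consist of $t$ and its ancestors, and let $\mathcal D_t$ be the set of proper descendants of $t$. Then
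\[
[\nabla Q(s)-\gamma]_{R_t}
=[(A-\lambda I)(s-s^t)]_{R_t}
+\mu\sum_{u\in\mathcal D_t}(s-s^t)_{R_u}
+\mu\sum_{u\in\mathcal P_t}(s-s^u)_{R_t}.
\]
By Lemma~\ref{lem:inv}(iii), the first two terms add up to $-(\lambda I-\mu C)(s-s^t)_{R_t}$, where $C$ is diagonal with entries in $[0,h]$. By Lemma~\ref{lem:inv}(iv), this vector has norm at most $\lambda h\delta$, and the third term has norm at most $\mu h^2\delta=\lambda h\delta/4$. Taking $v=v^t-p^t$ in \eqref{eq:gal} gives
\[
\tfrac\lambda2\|v^t-p^t\|^2\le(v^t-p^t)^TA(v^t-p^t)\le\tfrac54\lambda h\delta\,\|v^t-p^t\| .
\]
Since $\|p^t\|\le\delta$, we conclude that $\|v^t\|\le\frac72h\delta$.

Put $\widehat s=s+\widehat v$. Each block lies in at most $h$ regions, so, with \eqref{eq:sz},
\begin{equation}\label{eq:close}
\|\widehat v\|_\infty\le\tfrac72h^2\delta=\tfrac7{10}\theta,\qquad
\|\widehat s-z\|_\infty\le\theta .
\end{equation}
The gradient at $\widehat s$ of $T_x(y)+\sum_j\widehat\psi(y_j;z_j)$ is
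\[
\nabla Q(s)-\mu\sum_t(s-s^t)_{R_t}+(A-\lambda I)\widehat v
=-\mu\sum_t(s-s^t)_{R_t}-\lambda\widehat v .
\]
Each of its blocks has norm at most $\mu h^2\delta+\frac7{10}\lambda\theta\le\frac35\sigma\theta^2$. By \eqref{eq:psi} and \eqref{eq:close}, it follows that $\|\nabla m(\widehat s)\|_\infty\le2\sigma\theta^2$. Hence $\|\nabla m(\widehat s)\|_q\le2\sigma r^2$.

The termination test gives $\|z_J\|_3\le r$, and $\|\widehat s-z_J\|_\infty\le2\theta$ by \eqref{eq:close} and the definition of $J$. Since $2q\ge3$,
\[
\|\widehat s\|_{2q}\le\|z_J\|_3+2\theta N^{1/(2q)}\le3r .
\]
Using \eqref{eq:t1} and $\|\nabla\psi(a)\|=\sigma\|a\|^2$, we obtain
\[
\|\nabla f(\widehat x)\|_q\le\|\nabla m(\widehat s)\|_q+\big(\sigma+\tfrac12dL\big)\|\widehat s\|_{2q}^2
\le\big(2+\tfrac{27}{26}\cdot9\big)\sigma r^2\le12\sigma r^2=\epsilon .
\]
Finally, $\theta\le r$ implies $\|z\|_\infty\le r$ and $\|\widehat s\|_\infty\le2r$. From $A\succ0$ and \eqref{eq:t2},
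\[
\lambda_{\min}(\nabla^2f(\widehat x))\ge-2\sigma r-\lambda-2dLr\ge-3\sigma r\ge-\sqrt{\sigma\epsilon}.\qedhere
\]
\end{proof}

It remains to show that the cost of an operation at a node does not depend on the size of its region. This too holds for every $\sigma>0$.

\begin{lemma}[\textbf{Cost of the operations}]\label{lem:cost}
\nfar\ can be implemented without evaluating $f$, and with the following costs in addition to the derivative evaluations.
\begin{enumerate}
\item[(i)] Each subspace step, each freezing and each refresh takes $\cO(\tau^3)$ operations.
\item[(ii)] Apart from refreshes, a nonterminating pass through Steps 2--4 takes $\cO(\tau\min\{N,dh|J|\})$ operations.
\item[(iii)] Initialization and termination take $\cO(N\tau^3)$ operations. At any time, $s$ can be formed explicitly within the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Representation.} We store $x$, $g$, $H$ and $z$, and hence $s_j=z_j$ for every block with an active owner. The ready nodes, and the blocks with $\|z_j\|\ge\theta$, are kept in linked lists that are updated whenever a node or a block of $z$ changes.

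For a frozen node $t$, let $E_t=-A_{R_tR_t}^{-1}A_{R_tB_t}$, and let $X_t$ consist of the rows of $E_t$ indexed by $S_t$. For a vector $\beta$ on $B_t$, let $\bar E_t\beta$ equal $\beta$ on $B_t$ and $E_t\beta$ on $R_t$. By Lemma~\ref{lem:inv}(iii),
\begin{equation}\label{eq:implicit}
(s-s^t)_{R_t}=E_t(s-s^t)_{B_t},\qquad s_{S_t}=z_{S_t}+X_t(s-s^t)_{B_t}.
\end{equation}

For any node $t$ we define three functions of $y_{R_t\cup B_t}$. The function $Q_t(y)$ is the sum of those terms $g_j^Ty_j$, $\frac12y_i^TH_{ij}y_j$ and $\widehat\psi(y_j;z_j)$ that have an index in $R_t$, and of the proximal terms of the frozen nodes in the subtree of $t$. The function $a_t(y)$ is the sum of the terms $y_i^TA_{ij}y_j$ that have an index in $R_t$. Lastly, $\nu_t(y)=\|y_{R_t}\|^2$.

A frozen node stores $s^t_{B_t}$, $X_t$, and the nonconstant coefficients of the quadratic polynomials
\begin{equation}\label{eq:polys}
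\beta\mapsto Q_t(s^t+\bar E_t\beta),\qquad
\beta\mapsto a_t(\bar E_t\beta),\qquad
\beta\mapsto\nu_t(\bar E_t\beta).
\end{equation}
These $\cO(\tau^2)$ numbers remain valid while $t$ is frozen, by Lemma~\ref{lem:inv}(i).

\emph{Tests and refreshes.} When a node $c$ is tested or refreshed, its proper ancestors are active, so $s_{B_c}$ is known. By \eqref{eq:implicit}, $D_c^2$ is the value of the third polynomial at $(s-s^c)_{B_c}$. To mark $c$ active, we compute $s_{S_c}$ from \eqref{eq:implicit}. Both tasks take $\cO(\tau^2)$ operations.

\emph{Subspace steps.} Let $t$ be ready. For a vector $\xi$ on $F_t$, let $P\xi$ equal $\xi$ on $F_t$ and $E_c\xi_{B_c}$ on the region of each child $c$. By \eqref{eq:implicit},
\[
s+P\xi=s^c+\bar E_c(s-s^c+\xi)_{B_c}\quad\text{on }R_c\cup B_c .
\]
The regions of the children are not adjacent. So each of $Q_t$, $a_t$, $\nu_t$ is the sum of the corresponding functions of the children and of terms that involve only $F_t$. We can therefore assemble
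\begin{equation}\label{eq:front}
\xi\mapsto Q_t(s+P\xi),\qquad \xi\mapsto a_t(P\xi),\qquad \xi\mapsto\nu_t(P\xi),
\end{equation}
up to constants, from the data of the children in $\cO(\tau^2)$ operations.

As $\xi$ ranges over the vectors with $\xi_{B_t}=0$, the vector $v=P\xi$ ranges over $\cV_t$. The ancestors of $t$ are active, so for such $\xi$ the functions \eqref{eq:front} are $Q(s+v)$ up to a constant, $v^TAv$, and $\|v\|^2$. We attempt a Cholesky factorization of the matrix of $v^TAv-\frac\lambda2\|v\|^2$ in the variables $\xi_{S_t}$. A nonpositive pivot yields a vector for case (a). If there is none, one linear system of order at most $\tau$ gives $p^t$. A step is recorded by adding $v_{S_t}$ to $z_{S_t}$. Its effect on the rest of $R_t$ is implicit in \eqref{eq:implicit}.

\emph{Freezing.} We have $\bar E_t\beta=P(X_t\beta,\beta)$, where $X_t\beta$ minimizes $a_t(P(\cdot\,,\beta))$. Thus $X_t$ is obtained in $\cO(\tau^3)$ operations. We substitute $\xi=(X_t\beta,\beta)$ in \eqref{eq:front}, and add $\mu/2$ times the third polynomial to the first. This gives \eqref{eq:polys} and completes the proof of (i).

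\emph{Steps 2--4.} The nodes whose regions meet $\cN(J)$ are found by climbing from the owner of each block in $\cN(J)$ until a node already visited is reached. There are at most $\min\{2N,dh|J|\}$ of them. Of two adjacent blocks, one lies in the front of the owner of the other, so $\sum_{j\in J}|\cN_j|\le\min\{2N\tau,d|J|\}$. The remaining work is $\cO(\tau|J|)$. This proves (ii).

\emph{Termination.} One sweep down the tree with \eqref{eq:implicit} recovers $s$. When all nodes are frozen, let $w^t$ be the sum of $s-s^u$ over $u=t$ and all ancestors $u$ of $t$. The proximal terms contribute $\mu w^t_{S_t}$ to $[\nabla Q(s)]_{S_t}$. Lemma~\ref{lem:inv}(iii) gives $(Aw^t)_{R_t}=0$. Hence, for each child $c$ of $t$,
\[
w^t_{S_t}=X_tw^t_{B_t},\qquad w^c_{B_c}=w^t_{B_c}+(s-s^c)_{B_c}.
\]
The boundary of the root is empty, so a second sweep yields $\nabla Q(s)$. One multifrontal solve with $A$ then gives $\widehat x$.
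\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let AS.1 and AS.2 hold, and let a dissection tree with parameters $N,d,\tau,h$ be given. Let $\epsilon>0$, $q\in[3/2,\infty]$ and $\sigma\ge13dL$, and put
\[
K=\big(f(x^0)-f_{\rm low}\big)\sqrt\sigma\,\epsilon^{-3/2}.
\]
Then \nfar\ returns a point $\widehat x$ with $\|\nabla f(\widehat x)\|_q\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\widehat x))\ge-\sqrt{\sigma\epsilon}$. Over the whole run, it uses at most
\begin{enumerate}
\item[(i)] $500K+1$ iterations;
\item[(ii)] $500N^{3/(2q)}K$ changes of a block of $x$, and $N+500\,dN^{3/(2q)}K$ evaluations of a block row;
\item[(iii)] $\cO\big(\tau^3\big[N+(h^5+dh)N^{3/(2q)}K\big]\big)$ further operations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dec} and AS.2, the decreases of $\Psi$ add up to at most $\Delta$. From \eqref{eq:par},
\[
\frac{12\Delta}{\sigma r^3}=12^{5/2}K\le500K,\qquad
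\frac{12\Delta}{\sigma\theta^3}\le500N^{3/(2q)}K .
\]
By \eqref{eq:gain}, the first quantity bounds the number of executions of Step~4. The second bounds the sum $U$ of $|J|$ over these executions. Each execution evaluates at most $d|J|$ block rows.

The number of subspace steps and triggered refreshes is at most
\[
\frac{6\Delta}{\mu\delta^2}=\frac{750\,h^5\Delta}{\sigma\theta^3}=\cO\big(h^5N^{3/(2q)}K\big).
\]
There are at most $dhU$ other refreshes, all in Step~3. The number of freezings exceeds the number of refreshes by at most $2N$. Each pass through the loop of Algorithm~\ref{alg:inner} is a subspace step or a freezing, so the algorithm terminates. This proves (i) and (ii). Lemma~\ref{lem:cost} gives (iii), and Lemma~\ref{lem:term} gives the properties of $\widehat x$.
\end{proof}

Inserting the three cases of section~\ref{sec:tree} gives the bounds announced in the introduction.

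\begin{corollary}\label{cor}
Let AS.1 and AS.2 hold, and take $\sigma=13dL$.
\begin{enumerate}
\item[(i)] For any $f$, \nfar\ with a single block reaches $\|\nabla f(\widehat x)\|\le\epsilon$ in $\cO(1+K_0)$ iterations.
\item[(ii)] For semi-bandwidth $b$ and $N=\lceil n/b\rceil$, \nfar\ takes $\cO(1+K_0)$ iterations and
\[
\cO\Big(nb^2\big[1+N^{3/(2q)-1}K_0\log^5(2N)\big]\Big)
\]
operations. For $q=2$ and $q=\infty$ this is \eqref{eq:headline}.
\item[(iii)] If the degree and the treewidth of the graph of the Hessian are bounded by constants, \nfar\ takes $\cO(1+K_0)$ iterations, $\cO(n+n^{3/(2q)}K_0)$ evaluations of scalar partial derivatives, and $\cO(n+n^{3/(2q)}K_0\log^5(2n))$ operations. The implied constants depend only on these two bounds.
\end{enumerate}
\end{corollary}

\begin{remark}
\far\ does not need to know $L$. Appendix~\ref{app} gives \nfar\ the same property, at the price of a number of restarts that does not depend on $\epsilon$. With a single block, that variant has the $\cO(\epsilon^{-3/2})$ iteration bound of \cite{BPPS} on every function covered there.
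\end{remark}

\section{Optimality of the bounds}\label{sec:lower}
Consider a deterministic method that knows $\epsilon$, $L$, $\Delta$ and the partition into blocks, and starts at $x^0=0$. It may query arbitrary points, and it receives the full gradient and Hessian at each of them. For each block, count the distinct values that it takes among $x^0$, the queried points and the returned point. Let $M$ be the sum of these counts over the blocks. Each value must be written at least once, so $M$ is a lower bound on the work. Put
\[
M_*=N^{3/(2q)}\Delta\sqrt L\,\epsilon^{-3/2}.
\]
For $\sigma=13dL$, Theorem~\ref{thm:main}(ii) shows that \nfar\ has $M=\cO(N+\sqrt d\,M_*)$. We prove a matching bound for block diagonal Hessians, which are compatible with every sparsity pattern.

The proof applies known resisting oracles to all blocks at once. The first is a one-dimensional construction of the kind used in \cite{CBS}. The second is based on the following result of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. There is an absolute constant $\ell_2\ge1$ such that, for each $k\ge1$, some smooth $\phi_k:\IR^k\to\IR$ has these properties:
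\begin{enumerate}
\item[(P1)] $\phi_k(0)-\inf\phi_k\le12k$, and $\nabla^2\phi_k$ is $\ell_2$-Lipschitz;
\item[(P2)] $\|\nabla\phi_k(y)\|>1$ whenever $y_k=0$;
\item[(P3)] if $y_i=\dots=y_k=0$, then every partial derivative of $\phi_k$ at $y$ that involves an index larger than $i$ vanishes.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Let $q\in[3/2,\infty]$. Suppose that a deterministic method returns a point with $\|\nabla f\|_q\le\epsilon$ for every $f$ that satisfies AS.1, has a block diagonal Hessian, and has $f(0)-\inf f\le\Delta$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] the method does not use values of $f$;
\item[(b)] the method may use values of $f$, and each block has at least $M_*/N$ variables.
\end{enumerate}
Then $M\ge c_0(N+M_*)$ for some such $f$, where $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
We always have $M\ge N$, so it suffices to bound $M$ from below by a multiple of $M_*$. Put $\eta=2\epsilon N^{-1/q}$.

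(a) Let $\omega=\sqrt{2\eta/L}$ and $M_0=\Delta/(2\omega\eta)=M_*/8$. Simulate the method, answering every query with a zero Hessian and with the gradient $(-\eta,0,\dots,0)^T$ in each block. Stop just before the count would exceed $M_0$, if that happens. Let $Y_j$ be the finite set of first coordinates of the values counted for block $j$.

Let $\chi_j$ be the convolution of the indicator function of $Y_j+[-\omega,\omega]$ with the kernel $\max\{\omega-|\alpha|,0\}/\omega^2$. Then $0\le\chi_j\le1$, and $\chi_j=1$ and $\chi_j'=0$ on $Y_j$. Moreover, $\chi_j'$ is $(2/\omega^2)$-Lipschitz and $\int\chi_j\le2\omega|Y_j|$. With $x_{j,1}$ the first coordinate of block $j$, define
\[
f(x)=-\eta\sum_{j=1}^N\int_0^{x_{j,1}}\chi_j(\alpha)\,d\alpha .
\]
This function satisfies AS.1, has $f(0)-\inf f\le2\omega\eta M_0=\Delta$, and agrees with all the answers. At every counted point, $\|\nabla f\|_q=2\epsilon$. The method run on $f$ cannot return any of these points, and so $M>M_0$.

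(b) Let $\omega=\sqrt{\ell_2\eta/L}$ and
\[
k=\Big\lfloor\frac{\Delta}{12N\eta\omega}\Big\rfloor
=\Big\lfloor\frac{M_*}{24\sqrt{2\ell_2}\,N}\Big\rfloor .
\]
If $k=0$, then $M_*=\cO(N)$ and there is nothing to prove. Otherwise each block has at least $2k$ variables. Take
\[
f(x)=\eta\omega\sum_{j=1}^N\phi_k(W_j^Tx_j/\omega),
\]
where each $W_j$ has $k$ orthonormal columns. By (P1), $f$ is admissible for every choice of these matrices.

We choose the columns during the simulation. When block $j$ takes its $i$-th distinct value, with $i\le k$, we choose column $i$ of $W_j$ orthogonal to the earlier columns and to these $i$ values. By (P3), the value, gradient and Hessian of the $j$-th summand at the $i$-th value depend only on the columns chosen so far. After $k$ values, the summand is fully determined. Stop just before the count would exceed $Nk/2$, if that happens, and complete each $W_j$ with columns orthogonal to all values counted for block $j$.

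At least $N/2$ blocks have taken at most $k$ values. In each of them, the last coordinate of $W_j^Tx_j$ vanishes at every counted point. By (P2), all counted points have $\|\nabla f\|_q>\eta(N/2)^{1/q}\ge\epsilon$. Hence $M>Nk/2\ge M_*/(96\sqrt{2\ell_2})$.
\end{proof}

\nfar\ with known $L$ uses no values of $f$, so it belongs to class (a). Within that class, the operation count of Corollary~\ref{cor}(iii) is optimal up to the factor $\log^5(2n)$, for every $q\in[3/2,\infty]$. Case (b) shows that, for large blocks and bounded $d$, function values do not reduce the order of the number of block changes either.

\section{Discussion and conclusions}\label{sec:concl}
Freezing subspaces can reduce the worst-case work of cubic regularization while preserving its iteration bound. For Hessians of bounded degree and treewidth, \nfar\ lowers the coefficient of $\epsilon^{-3/2}$ from $n$ to $n^{3/4}$ in the Euclidean norm, and from $n$ to $1$ in the maximum norm, up to logarithms.

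The result has several limits. The gain in operations requires the largest front to be cheap relative to a full factorization. Theorem~\ref{thm:main}(iii) gives no gain for dense Hessians or for two-dimensional meshes, although for meshes part (ii) still reduces the derivative evaluations. The saving in evaluations requires access to single block rows, as is available when $f$ is given as a sum of element functions. If only full derivatives can be requested, the saving is confined to the linear algebra. Our constants are large, the analysis assumes exact arithmetic, and we have not tested the method numerically. Finally, the lower bounds do not cover randomized methods, or methods that use function values when the blocks are small.

\appendix
\section{The \nfar\ algorithm with an unknown Lipschitz constant}\label{app}
Choose any $\sigma_0>0$ and $\Lambda_0>0$, and start with $\sigma=\sigma_0$ and $\Lambda=\Lambda_0$. Run \nfar\ from $x^0$, and keep a sum $\Gamma$ of the decreases promised by Lemma~\ref{lem:dec}. That is, start from $\Gamma=0$, add $\mu\delta^2/6$ after each subspace step or triggered refresh, and add \eqref{eq:gain} after each execution of Step~4. Interrupt the run as soon as $\Gamma>\Lambda$. There are two possible outcomes.
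\begin{itemize}
\item The run returns $\widehat x$. If $\|\nabla f(\widehat x)\|_q\le\epsilon$, stop. Otherwise replace $\sigma$ by $4\sigma$.
\item The run is interrupted. If $f(x+s)\le f(x^0)-\Lambda$, replace $\Lambda$ by $2\Lambda$. Otherwise replace $\sigma$ by $4\sigma$.
\end{itemize}
Unless the procedure has stopped, start a new run from $x^0$.

\begin{theorem}
Let AS.1 and AS.2 hold, and put
\[
\bar\sigma=\max\{\sigma_0,52dL\},\quad
\bar\Lambda=\max\{\Lambda_0,2\Delta\},\quad
\bar K=\bar\Lambda\sqrt{\bar\sigma}\,\epsilon^{-3/2},\quad
\rho=1+\log_2\frac{\bar\Lambda\sqrt{\bar\sigma}}{\Lambda_0\sqrt{\sigma_0}} .
\]
The procedure finds a point with $\|\nabla f\|_q\le\epsilon$ in at most $\rho$ runs. In total, it uses $\cO(\rho+\bar K)$ iterations, $\cO(\rho)$ values of $f$, $\cO(\rho N+dN^{3/(2q)}\bar K)$ evaluations of a block row, and
\[
\cO\big(\tau^3\big[\rho N+(h^5+dh)N^{3/(2q)}\bar K\big]\big)
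\]
further operations.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:inv} and \ref{lem:cost} hold for every $\sigma$, so each run is well defined. The increments of $\Gamma$ in a run, except possibly the last, add up to at most $\Lambda$. The counting in the proof of Theorem~\ref{thm:main} therefore applies with $\Lambda$ in place of $\Delta$. It omits at most one subspace step or triggered refresh, and at most one pass through Steps 2--4. These, together with the final check, cost $\cO(N\tau^3)$ operations and $\cO(N)$ block rows. Up to constants, a run thus obeys the bounds of Theorem~\ref{thm:main} with $K=\Lambda\sqrt\sigma\,\epsilon^{-3/2}$.

Suppose that $\sigma\ge13dL$. A returned point then passes the check, by Lemma~\ref{lem:term}. At an interruption, Lemma~\ref{lem:dec} gives
\[
f(x+s)\le\Psi\le f(x^0)-\Gamma<f(x^0)-\Lambda .
\]
So $\sigma$ is increased only when $\sigma<13dL$, and hence $\sigma\le\bar\sigma$ throughout. By AS.2, $\Lambda$ is increased only when $\Lambda\le\Delta$, and hence $\Lambda\le\bar\Lambda$ throughout. Every restart doubles $\Lambda\sqrt\sigma$. There are therefore at most $\rho$ runs, and their values of $K$ add up to at most $2\bar K$.
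\end{proof}

\end{document}
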